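# ESTIMATED SAMPLING DISTRIBUTIONS: IS UNIFORM NORMALITY ENOUGH?

Claude

*Autonomous unpublished manuscript*

Write $H_n(x,F)$ for the d.f. of $n^{1/2}\{\hat T_n-T_n(F)\}$, where $\hat T_n$ is a possibly randomized statistic of $n$ independent observations from $F$. Suppose only that, for every $F$, this d.f. is within $e^{-L}$ of a normal d.f. with mean zero and some variance $s_n^2(F)$. For large $L$, this alone forces $s_n$ to have an approximate linear expansion on small Hellinger balls. On a $k$-point sample space, the largest possible sup-norm risk of the bootstrap is then of exact order $\min(1,L^{-1/2}+k/L)$, for $L$ between a large constant and a small multiple of $n^{1/2}$. On the real line, the bootstrap and all its competitors can fail together. We construct statistics with $L=n^{1/10}$ and $s_n$ confined to a fixed interval, for which an estimate of $H_n$ that ignores the data is locally asymptotically minimax at every $F$ with bounded density. No estimate is consistent at every continuous $F$. These statistics need no randomization if atoms larger than $1/2$ are excluded.

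*Key words and phrases.* Sampling distribution, bootstrap, uniform asymptotic normality, asymptotic minimax, secret sharing.

## 1. Introduction.

A statistic $\hat T_n$ is computed from i.i.d. observations $X_1,\dots,X_n$ with distribution $F$, and we wish to estimate the d.f. $H_n(x,F)$ of $n^{1/2}\{\hat T_n-T_n(F)\}$. Beran (1982) proved that the bootstrap estimate $H_n(x,\hat F_n)$, with $\hat F_n$ the empirical distribution, is asymptotically minimax in a smoothed supremum norm. His Assumption 1 makes two main demands. Part (a) asks for an Edgeworth expansion that is uniform over the balls
$$B_n(F,c)=\{G:\|G-F\|\le cn^{-1/2}\},$$
where $\|\cdot\|$ is the supremum norm. Part (c) asks that the scale $s_n(G)$ in the expansion be differentiable in $G$. His example of bootstrap failure, the Hodges estimate centered at the mean, already lacks uniform normality about that centering. It therefore does not show whether the second demand is needed once the first is met.

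Call $\hat T_n$ *$\varepsilon$-normal* on a class of distributions if, for each $G$ in the class, there are numbers $T_n(G)$ and $s_n(G)>0$ with
$$\|H_n(\cdot,G)-\Phi(\cdot/s_n(G))\|\le\varepsilon. \tag{1.1}$$
The centering in $H_n$ is always the one for which (1.1) holds. Nothing is assumed about the form of $\hat T_n$, or about how $T_n(G)$ and $s_n(G)$ vary with $G$. Put $L=\log(1/\varepsilon)$. Two questions arise.

(a) Does uniform normality by itself make $H_n(x,G)$ smooth enough in $G$ for the bootstrap to work?

(b) If the bootstrap fails for a uniformly normal statistic, must some competitor succeed?

Section 2 answers (a). Uniform normality forces an approximate expansion of $s_n$ in Hellinger distance, with constants that do not depend on the sample space. For $L$ at most a small multiple of $n^{1/2}$, it guarantees consistency of the bootstrap on $k$ points exactly when $k=o(L)$. In particular, on a fixed finite set, uniform asymptotic normality implies uniform bootstrap consistency for every statistic.

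Section 3 answers (b) in the negative. There are statistics on the real line, $\exp(-n^{1/10})$-normal under all distributions, for which the whole sample is asymptotically no more informative about $s_n$, in the worst case, than the single number $\hat T_n$. They satisfy all of Beran's Assumption 1 except part (c).

The closest positive results restrict the statistic or assume the smoothness. Mammen (1992) showed that, for linear statistics, the bootstrap works if and only if the normal approximation with estimated variance does. Dümbgen (1993) and Fang and Santos (2019) treat plug-in statistics of directionally differentiable maps. Klaassen (1987) estimates the influence function of a locally asymptotically linear estimate. In Beran (1997) and Putter and van Zwet (1996), local equivariance or equicontinuity of the sampling distribution is the condition for resampling to succeed. Theorem 1 below derives such a condition from normality.

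On the negative side, Abadie and Imbens (2008) and Lin and Han (2024) exhibit asymptotically normal statistics for which the bootstrap fails, but whose variances can be estimated in other ways. The impossibility theorems of Leeb and Pötscher (2008) and Austern and Syrgkanis (2020) rest on variation of the sampling distribution between nearby alternatives. Theorem 1 excludes that mechanism here, so Section 3 has to hide the variance by a different one.

Statistics may be randomized unless the contrary is stated. Total variation distance, with values in $[0,1]$, is written TV. The positive constants $C,c'$ may change from line to line. In Section 2 all constants are absolute, $L_0$ being sufficiently large and $c_0$ sufficiently small.

## 2. What uniform normality implies.

### 2.1 *Smoothness of the scale.*

Let the sample space $\mathscr X$ be a Borel subset of the line, and let $\rho(F,G)=\arccos\int(dF\,dG)^{1/2}$ be the Hellinger angle. A standard inequality gives
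$$\mathrm{TV}(F^n,G^n)\le\{1-\cos^{2n}\rho(F,G)\}^{1/2}\le n^{1/2}\rho(F,G). \tag{2.1}$$

ASSUMPTION N. We have $L\ge L_0$ and $1\le r\le\min(n^{1/2},L^{1/2}/8)$. The statistic $\hat T_n$ is $\varepsilon$-normal, $\varepsilon=e^{-L}$, on the set of all distributions $G$ on $\mathscr X$ with $n^{1/2}\rho(F,G)\le r$.

THEOREM 1. *Under Assumption* N *there is a measurable function $\xi$ with*
$$\int\xi\,dF=0,\qquad\int\xi^2\,dF\le Cn/r^2,\qquad\sup|\xi|\le Cn/r^2, \tag{2.2}$$
*such that, whenever $d=n^{1/2}\rho(F,G)/r$ is at most $c_0$,*
$$\|H_n(\cdot,G)-H_n(\cdot,F)\|\le C(d+\varepsilon^{1/2}), \tag{2.3}$$
$$\Big|\frac{s_n(G)}{s_n(F)}-1-\int\xi\,dG\Big|\le C(d^2+\varepsilon^{1/2}). \tag{2.4}$$

The proof continues the characteristic function analytically along great circles through $F$. Let $\mu$ dominate $F$, let $a=(dF/d\mu)^{1/2}$, and let $b$ be a real unit vector in $L^2(\mu)$ orthogonal to $a$. For real $h$ define a distribution $F_h$ by
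$$dF_h/d\mu=\{a\cos(hn^{-1/2})+b\sin(hn^{-1/2})\}^2 .$$
Then $n^{1/2}\rho(F_h,F_{h'})\le|h-h'|$. Put $Y=n^{1/2}\hat T_n/s_n(F)$ and $v(h)=s_n^2(F_h)/s_n^2(F)$. The function
$$f_t(h)=E_{F_h}e^{itY}\,E_{F_h}e^{-itY}$$
is a trigonometric polynomial in $hn^{-1/2}$, and so extends to the complex plane.

LEMMA 1. *Under Assumption* N, *$|f_1(h)-e^{-v(h)}|\le\varepsilon^{1/2}$ for real $|h|\le r$, and $|f_1(z)|\le2e$ for complex $|z|\le r/2$.*

PROOF. For complex $w$ we have $\int|a\cos w+b\sin w|^2d\mu=\cosh(2\,\mathrm{Im}\,w)$. Hence, for every real $t$,
$$|f_t(z)|\le\cosh^{2n}(2n^{-1/2}\,\mathrm{Im}\,z)\le\exp\{4(\mathrm{Im}\,z)^2\}. \tag{2.5}$$

We next bound $v$ crudely. Let $h,h'\in[-r,r]$ differ by at most $0.1$. By (2.1), the two normal approximations to the law of $Y$, say $N(m,s^2)$ and $N(m',s'^2)$, have d.f.'s within $0.12$ of each other. The second therefore gives $[m-s,m+s]$ mass at least $0.44$. This mass is at most $0.8s/s'$, so $s'\le2s$. It follows that $v^{1/2}\le2^{10r+1}$ on $[-r,r]$.

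If a d.f. is within $\varepsilon$ of $\Phi$, integration by parts over $|x|\le(2L)^{1/2}$ shows that its characteristic function at $\tau$ is within $\varepsilon\{6+2|\tau|(2L)^{1/2}\}$ of $e^{-\tau^2/2}$. Take $\tau=t\,v^{1/2}(h)$, which is at most $\exp(CL^{1/2})$ when $1\le t\le2r$. We obtain
$$|f_t(h)-e^{-t^2v(h)}|\le\varepsilon^{1/2}/3,\qquad -r\le h\le r,\quad1\le t\le2r. \tag{2.6}$$
This includes the first assertion.

Let $J\ge0$ be the least integer with $2^J\ge r^2$, and put $t_j=2^{j/2}$. For $j<J$, the entire function $g_j=f_{t_{j+1}}-f_{t_j}^2$ is bounded by $\varepsilon^{1/2}$ on $[-r,r]$, by (2.6). It is bounded by $2\exp(8r^2)$ on $|z|\le r$, by (2.5). In either half of this disc, the harmonic measure of the diameter exceeds $1/3$ at points with $|z|\le r/2$. The two-constants theorem, that is, the maximum principle for $\log|g_j|$, now gives
$$|g_j(z)|\le2\exp(8r^2-L/6)\le1,\qquad|z|\le r/2 .$$

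Let $M_j$ be the larger of $2$ and $\sup_{|z|\le r/2}|f_{t_j}(z)|$. Then $M_j^2\le\max(4,M_{j+1}+1)\le2M_{j+1}$. Iterating and using (2.5), we find $(M_0/2)^{2^J}\le M_J/2\le\exp(r^2)$. Thus $M_0\le2e$. ∎

PROOF OF THEOREM 1. Write $f=f_1$. By Lemma 1 and Cauchy's estimates, on every great circle through $F$,
$$|f'(z)|\le C/r,\qquad|f''(z)|\le C/r^2,\qquad|z|\le r/4. \tag{2.7}$$
The functional $\psi(G)=|E_Ge^{iY}|^2$ is the integral of a bounded kernel against $G^{2n}$. Let $I(x)$ be the derivative of $\psi((1-t)F+t\delta_x)$ at $t=0$. Then $I$ is bounded and measurable, $\int I\,dF=0$, and
$$f'(0)=2n^{-1/2}\int Iab\,d\mu. \tag{2.8}$$
Taking $b$ proportional to $Ia$ shows that $\int I^2dF\le Cn/r^2$.

To bound $I(x)$, write $F\{x\}=\sin^2\alpha$ with $0\le\alpha\le\pi/2$. If $\alpha=\pi/2$, then $I(x)=0$. Otherwise let $F^x$ be $F$ conditioned on the complement of $x$, and use the great circle
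$$F_h=\cos^2(\alpha+hn^{-1/2})F^x+\sin^2(\alpha+hn^{-1/2})\delta_x .$$
If $\alpha=0$, then $f''(0)=2I(x)/n$. If $\alpha>0$, then $f'(0)=2n^{-1/2}I(x)\tan\alpha$, while $f'(-n^{1/2}\alpha)=0$ by symmetry. In this case $|f'(0)|\le Cn^{1/2}\alpha/r^2$: use the second bound in (2.7) if $n^{1/2}\alpha\le r/4$, and the first otherwise. In all cases $|I(x)|\le Cn/r^2$.

Now let $G\ne F$ have root density $g$, put $\rho=\rho(F,G)$, and take $b=(g-a\cos\rho)/\sin\rho$. Then $G=F_h$ for $h=n^{1/2}\rho=rd$. By (2.7), $\psi(G)-\psi(F)$ is $O(d)$ and equals $hf'(0)+O(d^2)$. Since $\rho\le d$, replacing $h$ by $n^{1/2}\sin\rho$ costs only $O(d^3)$. By (2.8),
$$n^{1/2}\sin\rho\;f'(0)=2\int Iag\,d\mu=\int I\,dG-\int I(g-a)^2d\mu .$$
The last integral is at most $\rho^2\sup|I|\le Cd^2$ in absolute value. Lemma 1 therefore shows that $e^{-v(h)}-e^{-1}$ is $O(d+\varepsilon^{1/2})$ and equals $\int I\,dG+O(d^2+\varepsilon^{1/2})$. Solving for $v^{1/2}(h)$ gives (2.4) with $\xi=-eI/2$. It also gives $|v^{1/2}(h)-1|\le C(d+\varepsilon^{1/2})$, which with (1.1) yields (2.3). ∎

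COROLLARY 1. *Suppose that, for every $c$, $\hat T_n$ is $o(1)$-normal on $B_n(F,c)$. If the estimates $\tilde F_n$ satisfy $\rho(\tilde F_n,F)=O_P(n^{-1/2})$, then $\|H_n(\cdot,\tilde F_n)-H_n(\cdot,F)\|\to0$ in outer probability.*

PROOF. Since $\|G-F\|\le\rho(F,G)$, Assumption N holds for any fixed $r\ge1$ once $n$ is large. Apply (2.3), and let first $n$ and then $r$ increase. ∎

The corollary covers the ordinary bootstrap when $F$ has finite support. It also covers the parametric bootstrap from a root-$n$ consistent estimate, in a model differentiable in quadratic mean.

### 2.2 *The risk of the bootstrap on a finite set.*

THEOREM 2. *Let $\mathscr X$ have $k\ge2$ points, and let "normal" mean $e^{-L}$-normal on the class of all distributions on $\mathscr X$.*

(a) *If $L_0\le L\le n$, every normal statistic satisfies*
$$\sup_FE_F\|H_n(\cdot,\hat F_n)-H_n(\cdot,F)\|\le C\min(1,L^{-1/2}+k/L). \tag{2.9}$$

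(b) *If $L_0\le L\le c_0n^{1/2}$, there is a normal statistic for which the left side of* (2.9) *is at least $c'\min(1,k/L)$. There is also one for which every estimate of $H_n$ has maximum risk at least $c'L^{-1/2}$.*

Part (b), and all of Section 3, use a device for turning coin tosses into normal variables. It is a Bernoulli factory in the sense of Keane and O'Brien (1994). Exponential weights are sampled with coins in a similar way by Dughmi et al. (2021). Other kernels that produce normal laws with exponentially small error appear in Lou, Bresler and Pananjady (2024).

LEMMA 2. *There is $\gamma>0$ with the following property for all large $B$. A randomized rule, not involving $\lambda$, takes a real $y$ and $B$ independent Bernoulli$(\lambda)$ coins and returns a variable whose law is within $e^{-\gamma B}$ of $N(\lambda y,1)$ in* TV, *for all $0\le\lambda\le1$ and $|y|\le\gamma B^{1/2}$.*

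PROOF. Fix $|y_0|\le1$. In one trial, draw a standard normal $Z$, and then independent Poisson variables $N_1,N_2$ with means $(Z-y_0)^2/2$ and $Z^2/2$. Accept $Z$ if $N_1$ fresh coins all show $0$ and $N_2$ further coins all show $1$. Given $Z$, acceptance has probability
$$\exp\{-\lambda(Z-y_0)^2/2-(1-\lambda)Z^2/2\}.$$
So accepted values are exactly $N(\lambda y_0/2,1/2)$. The sum of $J$ of them, multiplied by $(2/J)^{1/2}$, is $N(\lambda y,1)$ if $y_0=(2/J)^{1/2}y$.

The probability of acceptance is bounded below, and $N_1+N_2$ has a bounded exponential moment, uniformly in $\lambda$ and $y_0$. By Chernoff's bound, $J$ acceptances require more than $CJ$ coins with probability at most $2e^{-c'J}$. Take $J=\lfloor B/C\rfloor$. Return $0$ if the coins run out or if $|y_0|>1$. ∎

PROOF OF THEOREM 2. (a) Apply Theorem 1 with $r=L^{1/2}/8$ and $G=\hat F_n$. The error is at most $C(|\int\xi\,d\hat F_n|+d^2+\varepsilon^{1/2})$. This follows from (2.4) when $d\le c_0$, and is trivial otherwise. By (2.2), $E|\int\xi\,d\hat F_n|\le C/r$. The squared angle $\rho^2(F,\hat F_n)$ is bounded by a multiple of the chi-squared divergence, whose mean is at most $(k-1)/n$. Hence $Ed^2\le Ck/r^2$.

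(b) A statistic may treat several points of $\mathscr X$ as one, so we may assume $k\le L$. Let $p_1,\dots,p_k$ be the masses of $F$, and put $B=\lfloor n/(2k)\rfloor$. Take from the sample $B$ successive blocks with independent Poisson$(k)$ sizes. The sample suffices except with probability $e^{-c'n}$. Apart from this error, the indicators that point $j$ occurs in block $i$ are independent Bernoulli$(1-e^{-kp_j})$ variables.

Apply Lemma 2 for each $j$ with $y=\gamma B^{1/2}$, and subtract $y(1-e^{-1})$. This yields a vector $W$ whose law is close to
$$N(h,I_k),\qquad h_j=y(e^{-1}-e^{-kp_j}).$$
The TV error is at most $e^{-c'n}+ke^{-\gamma B}\le e^{-2L}$, because $B\ge L/(4c_0^2)$.

For $0\le u<2L$ define
$$\hat S(u)=e^{-u}\{1-u/(4L)\}^{-k/2}\exp\{-u|W|^2/(8L-2u)\}.$$
Then $\hat S(0)=1$, and $\hat S$ decreases because $k\le L$. When $W$ is $N(h,I_k)$, the Laplace transform of the noncentral chi-squared law gives
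$$E\hat S(u)=e^{-u(1+q)},\qquad q=q(F)=|h|^2/(8L).$$
Draw $V\in[0,2L]$ with conditional survival function $\hat S$, and draw $U$ uniformly from $[0,1]$. Put $n^{1/2}\hat T_n=(2V)^{1/2}\cos(2\pi U)$. The law of $V$ is within $2e^{-2L}$ of the exponential law of rate $1+q$. By the Box–Muller formula, $\hat T_n$ is $e^{-L}$-normal with $T_n=0$ and $s_n^2=1/(1+q)$.

Let $F$ be uniform, so that $q(F)=0$. Each variable $k\hat p_j-1$ has variance $(k-1)/n$ and kurtosis at most $4$. By the Paley–Zygmund inequality, its square is at least $k/(4n)$ with probability at least $1/16$. Hence, with probability at least $1/32$, this happens for at least $k/32$ values of $j$. On that event
$$q(\hat F_n)\ge c'(B/L)\,k\,(k/n)\ge c'k/L,$$
and the bootstrap error is at least $c'k/L-2e^{-L}$. This proves the first claim.

For the second claim, use the construction with $k=2$ and $p_1=\frac12+u$. For $0<u\le1/4$, $q$ is of order $nu^2/L$ and $dq/du$ is of order $nu/L$. The values $u=(L/n)^{1/2}$ and $u=(L/n)^{1/2}+n^{-1/2}/4$ thus give sampling distributions at distance at least $c'L^{-1/2}$. By (2.1), the two laws of the sample are within $1/2$ in TV. Le Cam's two-point bound completes the proof. ∎

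REMARK. A uniform Berry–Esseen bound of order $n^{-1/2}$ thus guarantees bootstrap consistency for $k=o(\log n)$, and for no larger order of $k$. Improving the bound to $n^{-100}$ changes only the constants.

## 3. A sampling distribution that cannot be estimated.

### 3.1 *The result.*

The sample space is now the real line. Fix $S>1$, and let $\Theta$ be either $\mathbb R\times[1,S]$ or $\{0\}\times[1,S]$. For $\theta=(m,s)$ write $Q_\theta=N(m,s^2)$. Put $\theta_n(G)=(n^{1/2}T_n(G),s_n(G))$.

THEOREM 3. *There are randomized statistics $\{\hat T_n\}$ with the following properties.*

(a) *For all large $n$, $\hat T_n$ is $\exp(-n^{1/10})$-normal on the class of all distributions $G$, and $\theta_n(G)\in\Theta$.*

(b) *Let $F$ have a bounded density, and let $c>0$. For all large $n$ there are priors $\pi_{n,\theta}$ on $B_n(F,c)$, and a Markov kernel $K_n$ from $\mathbb R$ to $\mathbb R^n$ that does not depend on $\theta$. For each $\theta\in\Theta$, $\theta_n(G)\to\theta$ uniformly on the support of $\pi_{n,\theta}$, and*
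$$\mathrm{TV}\Big(\int G^n\,d\pi_{n,\theta}(G),\;K_nQ_\theta\Big)\to0. \tag{3.1}$$

*The statistics can be taken nonrandomized if* (a) *is restricted to distributions with no atom larger than $1/2$.*

Thus the entire sample can be simulated from one normal variable having the limit law of $n^{1/2}\hat T_n$. Let
$$\Delta=\tfrac12\|\Phi-\Phi(\cdot/S)\|.$$
By (a), the estimate $\{\Phi(x)+\Phi(x/S)\}/2$, which ignores the data, has error at most $\Delta+o(1)$ uniformly in $G$. Put $\Delta^*=\Delta$ for the first choice of $\Theta$, and $\Delta^*=\Delta(1-4\Delta)>0$ for the second.

COROLLARY 2. *For the statistics constructed below, let $\{\hat H_n\}$ be any estimates of $H_n$. For every $F$ with bounded density and every $c>0$,*
$$\liminf_{n\to\infty}\sup_{G\in B_n(F,c)}E_G\|\hat H_n-H_n(\cdot,G)\|\ge\Delta^*. \tag{3.2}$$
*Moreover, there is a fixed continuous distribution $G$ with*
$$\limsup_{n\to\infty}E_G\|\hat H_n-H_n(\cdot,G)\|\ge\Delta^*. \tag{3.3}$$

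For $\Theta=\mathbb R\times[1,S]$, ignoring the data is therefore locally asymptotically minimax.

The construction reads each observation as a share of a secret table. Shares can be checked against one another, and a full sample opens one random entry of the table and nothing else. As the checks begin to fail, Lemma 2 moves the statistic toward a fixed normal law without leaving the normal family.

Several ingredients are borrowed. The shares are the replicated shares of Ito, Saito and Nishizeki (1987), converted to polynomials as in Cramer, Damgård and Ishai (2005). The consistency argument follows the transitivity idea of Raz and Safra (1997). Verifying a secret without exposing it is the theme of Kilian, Petrank and Tardos (1997).

### 3.2 *Construction.*

Fix $\delta>0$ and a finite set $\Theta_0\subset\Theta$ on which $1<s<S$. Until Section 3.5, constants may depend on $\delta$ and $\Theta_0$, $n$ is large, and the observations are letters from a finite alphabet. All estimates are uniform in the law of the letters.

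*Tables.* Lower Riemann sums provide finitely many disjoint bounded intervals $I_\alpha$, an integer $M\ge2$, and integers $n_{\theta\alpha}\ge0$ such that, for each $\theta\in\Theta_0$,
$$\sum_\alpha(n_{\theta\alpha}/M)\,\nu_\alpha\le Q_\theta,\qquad1-\delta\le\sum_\alpha n_{\theta\alpha}/M<1 .$$
Here $\nu_\alpha$ is the uniform law on $I_\alpha$. Let $\nu_\theta$ be the difference of the two measures, normalized to be a probability. Call the $\alpha$'s and the $\theta$'s *labels*, and number them $1,2,\dots$.

For each $\theta$ form a list of length $M$ that contains each $\alpha$ exactly $n_{\theta\alpha}$ times and has $\theta$ in the remaining places. A *table of type $\theta$* is a cyclic shift $\sigma=(\sigma_0,\dots,\sigma_{M-1})$ of this list. It satisfies
$$M^{-1}\sum_j\nu_{\sigma_j}=Q_\theta. \tag{3.4}$$
Let $\Lambda_\theta$ be the law of a uniformly chosen entry. Define $\alpha(y)=\alpha$ for $y\in I_\alpha$, and $\alpha(y)=1$ elsewhere. Since $\Lambda_\theta\{\alpha\}\le Q_\theta(I_\alpha)$, the law of $\alpha(y)$ under $Q_\theta$ is within $\delta$ of $\Lambda_\theta$ in TV.

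*Arrays and letters.* Put
$$\ell=n^{1/9},\quad b=\lfloor n^{7/8}\rfloor,\quad R=\lfloor n^{2/5}\rfloor,\quad w=\lfloor n^{3/7}\rfloor,\quad N=2n^3 .$$
Let $\mathbb F$ be a prime field with more than $N$ elements. Regard the labels, and the *positions* $1,\dots,N$, as elements of $\mathbb F$. The norm from the field of $|\mathbb F|^M$ elements is a polynomial of degree $M$ on $\mathbb F^M$ that vanishes only at the origin. The product of its translates by the tables is a polynomial $\Psi$ whose zeros are exactly the tables. Its degree does not depend on $n$. Let $D=n\deg\Psi$.

For an integer $i$, let $\mathrm{cell}(i)=\lfloor i/w\rfloor\bmod M$. Let $o(U)$ count the odd members of a set $U$ of positions. For $0\le j<M$, let $\mathscr U_j$ be the nonempty family of $n$-element sets $U$ such that
$$\mathrm{cell}(i)\ne j\quad\text{whenever}\quad|i-o(U)|\le R. \tag{3.5}$$

An *array* $\omega$ has an entry $\omega_{j,U}\in\mathbb F$ for each $j$ and each $U\in\mathscr U_j$. It also has an entry $\omega_V\in\mathbb F$ for each $D$-element set $V$ of positions. With $e_U(X)=\prod_{u\in U}(1-X/u)$, the array defines polynomials
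$$f_j=\sum_{U\in\mathscr U_j}\omega_{j,U}\,e_U,\qquad f=(f_0,\dots,f_{M-1}),\qquad g=\sum_V\omega_V\,e_V .$$
We shall use the following fact. If at least $i+1$ positions are available, the $e_V$ with $|V|=i$ span all polynomials of degree at most $i$, because they include multiples of a Lagrange basis.

Position $x$ *sees* an entry if $x$ is not in the set $U$ or $V$ that indexes it. The *view* of $\omega$ at $x$ consists of $x$ and the entries it sees. The view determines $f(x)$ and $g(x)$, since the unseen terms vanish at $x$. A *letter* is a view of some array that satisfies
$$\Psi(f(x))=x\,g(x). \tag{3.6}$$
The letters form a finite alphabet $\mathscr A_n$. Two letters *conflict* if they give different values to an entry that both see.

*Coins.* Cut $\lfloor n/(2b)\rfloor$ disjoint blocks of length $b$ from the first $\lfloor n/2\rfloor$ observations. A block gives the coin $1$ if its positions are distinct, no two of its letters conflict, and between one third and two thirds of its positions are odd. Otherwise it gives $0$. The coins are independent, with a common mean $\lambda$.

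*The decoded label.* Let $O$ be the number of observations with odd position, and let $j=\mathrm{cell}(O)$. Discard every letter that conflicts with more than half of the sample. Suppose the remaining letters have no conflicts, see all the entries $\omega_{j,U}$ between them, and give a sum $\sum_U\omega_{j,U}$ which is a label. That sum is then the *decoded label*. In any other case the decoded label is $1$. Draw $Y$ from the law $\nu$ attached to the decoded label.

*The statistic.* Let $\beta$ be a Bernstein polynomial of the function $(1-\lambda^2)^{1/2}$. A fixed number of coins of mean $\lambda$ can be converted into one coin of mean $\beta(\lambda)$, and $\beta(1)=0$. Fix $s_0\in(1,S)$. Choose the degree of $\beta$ large, and $\kappa>0$ with $2\kappa^2\le\delta$ small, so that
$$1\le\lambda^2s^2+\beta^2(\lambda)s_0^2+2\kappa^2\le S^2\qquad\text{for }0\le\lambda\le1,\ (m,s)\in\Theta_0. \tag{3.7}$$
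Draw $Y'$ independently from $N(0,s_0^2)$. Apply Lemma 2 to $Y/\kappa$ and half of the coins, obtaining $W$. Convert the other half into coins of mean $\beta(\lambda)$, and apply Lemma 2 to these and $Y'/\kappa$, obtaining $W'$. Set
$$n^{1/2}\hat T_n=\kappa(W+W').$$

### 3.3 *Normality under every distribution.*

LEMMA 3. *If $\lambda\ge e^{-\ell}$, the law of the letters determines a table $\sigma$ with the following property. Up to an error $e^{-c'\ell}$ in* TV, *the decoded label is a uniformly chosen entry of $\sigma$, independent of the coins. If all letters are views of one array, then $\sigma=f(0)$ for that array.*

PROOF. *The positions are spread out.* Let $p_x$ be the probability of position $x$, and let $u_x=bp_x/2$. A sample of Poisson$(b/2)$ size has distinct positions with probability $\prod(1+u_x)e^{-u_x}$. This is at least $\lambda/2$, since the size is at most $b$ with probability at least $1/2$. Taking logarithms gives
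$$\sum_x\min(bp_x,b^2p_x^2)\le C\ell. \tag{3.8}$$
Separate the positions with $p_x>1/b$ and apply Cauchy–Schwarz to the others. This shows that
$$\text{any }D+1\text{ positions have total probability at most }C\{\ell+(D\ell)^{1/2}\}/b=o(1). \tag{3.9}$$

Let $Z$ be the number of observations that repeat an earlier position. A Poisson variable $P$ of mean $u$ satisfies $E\exp\{(P-1)^+\}\le\exp\{C\min(u,u^2)\}$. Comparison with a sample of Poisson$(2n)$ size, together with (3.8), gives $Ee^Z\le2\exp(C\ell n^2/b^2)$. Since $\ell n^2/b^2=o(R)$, we have $Z\le R/2$ except with probability $e^{-c'R}$.

*Most letters are views of one array.* Let $\eta$ be the probability that two independent letters conflict. A block contains $\lfloor b/2\rfloor$ disjoint pairs, so $(1-\eta)^{\lfloor b/2\rfloor}\ge e^{-\ell}$ and $\eta\le3\ell/b$. Call a letter *good* if it conflicts with a random letter with probability at most $1/3$, and *bad* otherwise. The bad letters have total probability at most $9\ell/b$.

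Suppose two good letters conflicted at some entry. Every letter seeing that entry would conflict with one of them. Such letters have probability $1-o(1)$ by (3.9), which is more than $2/3$, a contradiction. By (3.9) again, each entry is seen by good letters of total probability $1-o(1)$. The good letters are therefore views of a unique array $\omega$.

A letter that is a view of $\omega$ conflicts only with bad letters, so its conflict probability is $o(1)$. Any other letter differs from $\omega$ at some entry, so its conflict probability is $1-o(1)$. By Hoeffding's inequality, the discarded letters are exactly the bad ones, except with probability $ne^{-c'n}$. Their number is at most $R/2$ except with probability $e^{-c'R}$, because $n\ell/b=o(R)$.

The good letters occupy more than $D+1$ positions, by (3.9). So (3.6) forces the polynomial $\Psi(f(X))-Xg(X)$, whose degree is at most $D+1$, to vanish identically. At $X=0$ this says that $\sigma=f(0)$ is a table. Its entries are $\sigma_j=\sum_U\omega_{j,U}$.

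*Decoding succeeds.* Outside the exceptional events, the retained letters occupy a set $E$ of at least $n-R$ positions. If $E\subset U$ and $|U|=n$, then $O$ and $o(U)$ both lie in $[o(E),o(E)+R]$. By (3.5), $U\notin\mathscr U_j$ for $j=\mathrm{cell}(O)$. Every entry $\omega_{j,U}$ is therefore seen, and the decoded label is $\sigma_{\mathrm{cell}(O)}$.

*The cell is uniform.* The probability of an odd position lies in $[1/4,3/4]$, since otherwise Hoeffding's inequality would give $\lambda\le e^{-c'b}$. Given the first $\lfloor n/2\rfloor$ observations, $O$ is a constant plus a binomial variable with at least $n/2$ trials. Its nontrivial Fourier coefficients modulo $wM$ are at most $\exp\{-c'n/(wM)^2\}$ in modulus. Hence $O\bmod wM$ is conditionally uniform up to $\exp(-c'n^{1/7})$ in TV. The same follows for $\mathrm{cell}(O)$. ∎

Suppose $\lambda\ge e^{-\ell}$, and let $\sigma$ have type $\theta=(m,s)$. By Lemma 3 and (3.4), $Y$ has law $Q_\theta$ and is independent of the coins, up to $e^{-c'\ell}$. Each application of Lemma 2 has at least $c'n^{1/8}$ coins. The variables $Y$ and $Y'$ have Gaussian tails, so they lie in the range allowed by that lemma except with probability $\exp(-c'n^{1/8})$. The law of $n^{1/2}\hat T_n$ is therefore within $e^{-c'\ell}$ in TV of
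$$N\big(\lambda m,\;\lambda^2s^2+\beta^2(\lambda)s_0^2+2\kappa^2\big). \tag{3.10}$$

Suppose instead that $\lambda<e^{-\ell}$. Then all the block coins are $0$, except with probability $ne^{-\ell}$. Whatever the decoded label may be, $Y$ has Gaussian tails, and the same conclusion holds with $0$ in place of $\lambda$.

Define $n^{1/2}T_n$ and $s_n^2$ as the mean and variance of the normal law so obtained. By (3.7), $\theta_n\in\Theta$. For large $n$ the approximation error is less than $\frac12\exp(-n^{1/10})$.

### 3.4 *What the sample reveals.*

For $\theta\in\Theta_0$, generate an array as follows.

(i) Choose a table $\sigma$ of type $\theta$ by a uniform cyclic shift.

(ii) Choose the $\omega_{j,U}$ uniformly, subject to $f(0)=\sigma$.

(iii) The quotient $\Psi(f(X))/X$ is now a polynomial of degree less than $D$. Choose the $\omega_V$ uniformly, subject to $g$ being equal to it.

Every view of this array is a letter. Let $P_\omega$ be the law of the view at a uniformly chosen position. Under $P_\omega$ there are no conflicts, and $\lambda\to1$. By Lemma 3 and (3.10),
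$$|\theta_n-\theta|\le\delta+o(1),\qquad\text{uniformly in }\omega. \tag{3.11}$$

LEMMA 4. *There is a kernel, not depending on $\theta\in\Theta_0$, which carries $Q_\theta$ to within $\delta+o(1)$ in* TV *of the mixture of the laws $P_\omega^n$ just described.*

PROOF. The positions are independent of $\omega$. With probability tending to one they form a set $E$ of $n$ distinct elements. Also $O$ is asymptotically uniform modulo $w$, and $R=o(w)$. So with probability tending to one, the cell has a constant value $j$ on $[O-R,O+R]$. Fix positions with both properties. Then $E\in\mathscr U_i$ for every $i\ne j$, and $E\notin\mathscr U_j$.

The sample sees every $\omega_{i,U}$ with $U\ne E$, and every $\omega_V$ with $V\not\supset E$. It sees nothing else. Condition on $\sigma$. For $i\ne j$, the unseen entry $\omega_{i,E}$ absorbs the constraint on the sum, so the visible $\omega_{i,U}$ are independent and uniform. The entries $\omega_{j,U}$ are independent of these, and are uniform subject to having sum $\sigma_j$.

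Now condition also on all the $\omega_{i,U}$. The polynomials $e_V=e_E\,e_{V\setminus E}$ with $V\supset E$ span all polynomials of degree at most $D$ that vanish on $E$. Hence a choice of the visible $\omega_V$ extends to a solution of (iii) if and only if
$$\sum_{V\not\supset E}\omega_V\,e_V(x)=\Psi(f(x))/x\qquad\text{for every }x\in E. \tag{3.12}$$
An affine image of a uniform law is uniform, so the visible $\omega_V$ are uniform on the solutions of (3.12). The right side of (3.12) involves only visible entries.

Given the positions, the law of the sample thus depends on $\sigma$ only through $\sigma_j$. By (i), $\sigma_j$ has law $\Lambda_\theta$ whatever the positions are. The required kernel takes $y$, draws the positions, and generates the visible entries as above with $\alpha(y)$ in place of $\sigma_j$. For exceptional positions its output is arbitrary. ∎

### 3.5 *Passage to the real line.*

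PROOF OF THEOREM 3. Take increasing finite sets $\Theta_i$, with $1<s<S$ on each, whose union is dense in $\Theta$. Put $\delta_i=1/i$. Choose increasing integers $n_i$ such that, for $n\ge n_i$, the conclusions of Section 3.3 hold for $(\Theta_i,\delta_i)$, and the errors in (3.11) and Lemma 4 are at most $2\delta_i$. Use the $i$th construction for $n_i\le n<n_{i+1}$. To $\theta\in\Theta$ assign the random array belonging to the nearest point of $\Theta_i$, ties being broken in a fixed order. For $n<n_1$ use a two-letter alphabet, the uniform law on it, and any statistic.

Number the letters of $\mathscr A_n$ from $0$, and let $A_n=\prod_{i\le n}|\mathscr A_i|$. Read a real observation $x$ as the letter $\lfloor A_nx\rfloor\bmod|\mathscr A_n|$. This is the $n$th digit of $x$ in a mixed radix expansion. Part (a) follows from Section 3.3.

For (b), let $X$, $a$ and $U$ be independent, with laws $F$, $P_\omega$ and uniform on $[0,1)$. Let $G_\omega$ be the law of
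$$A_{n-1}^{-1}\lfloor A_{n-1}X\rfloor+A_n^{-1}(a+U).$$
The letter of this variable is $a$. The variable differs from $X$ by at most $A_{n-1}^{-1}\le2^{1-n}$. Since $F$ has a bounded density, $G_\omega\in B_n(F,c)$ for all large $n$, uniformly in $\omega$. Let $\pi_{n,\theta}$ be the law of $G_\omega$. A sample from $G_\omega$ is produced from its letters by a kernel free of $\omega$. So (3.11) and Lemma 4 give (b).

Finally we remove the randomization, by the pairing device of von Neumann (1951). The conditional law of $\hat T_n$ given the sample is symmetric in the last $\lceil n/2\rceil$ observations. Form $\lfloor n/4\rfloor$ disjoint pairs among these. Given the unordered pairs and all other observations, the orders within the $J$ unequal pairs are independent fair bits. They select one of the points $(i-\frac12)2^{-J}$, $1\le i\le2^J$, uniformly. Evaluate the conditional quantile function of $\hat T_n$ at that point.

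The resulting nonrandomized statistic reproduces the conditional d.f. to within $2^{-J}$. If no atom exceeds $1/2$, then $J\ge n/10$ except with probability $e^{-c'n}$. Thus $H_n$ changes by at most $e^{-c'n}$, which fits within the margin left in Section 3.3. ∎

PROOF OF COROLLARY 2. Let $s$ equal $1$ or $S$ with equal probabilities. Let $m=0$ if $\Theta=\{0\}\times[1,S]$, and otherwise let $m$ be independent and uniform on $[-t,t]$. Choose $x$ with $\Phi(x)-\Phi(x/S)=2\Delta$.

Consider estimating $\Phi(x/s)$ under absolute error from one draw of $Q_\theta$. The Bayes risk is at least $\Delta(1-\tau)$, where $\tau$ is the TV distance between the laws of the draw given $s=1$ and given $s=S$. When $m=0$, $\tau=4\Delta$. When $m$ is uniform, $\tau\to0$ as $t\to\infty$.

We may assume $0\le\hat H_n\le1$. By Theorem 3 and dominated convergence, the same lower bound holds up to $o(1)$ for estimating $H_n(x,G)$, when $G$ is drawn from $\pi_{n,\theta}$. Letting $t=t_n$ increase slowly enough gives priors on arrays $\omega_n$ whose Bayes risks are at least $\Delta^*-o(1)$. This proves (3.2).

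For (3.3), draw $\omega_1,\omega_2,\dots$ independently from these priors. Let $G$ be the law of $\sum_na_n/A_n$, where the $a_n$ are independent with laws $P_{\omega_n}$. No letter has probability above $1/2$. Hence $G$ is continuous, and the $n$th digit of an observation is almost surely $a_n$. In particular $\theta_n(G)$ depends only on $\omega_n$.

Under the product prior, the other digits of the sample are independent of $\omega_n$ and of the $n$th digits, taken jointly. The Bayes risk at sample size $n$ is therefore still at least $\Delta^*-o(1)$. By Fatou's lemma for bounded variables, the prior mean of the left side of (3.3) is at least $\Delta^*$. So (3.3) holds for some $G$. ∎

REMARKS.

(a) Let $F$ be continuous. The statistics of Theorem 3 satisfy parts (a), (b) and (d) of Beran's Assumption 1 at $F$, with all Edgeworth and bias coefficients equal to zero. This is also true of the nonrandomized versions, since atoms in $B_n(F,c)$ are at most $2cn^{-1/2}$. Part (c) of that assumption therefore cannot be deleted, even if consistency is all that is wanted.

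(b) Statement (3.3) does not conflict with the consistency of subsampling (Politis and Romano, 1994). That result presupposes a limit for $H_n(x,G)$, whereas $s_n(G)$ need not converge here.

(c) The statistics of Section 3 are artificial and use very large alphabets. Theorem 2 locates the number of points at which the bootstrap can begin to fail. We have not determined the smallest number at which all its competitors can fail.
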